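\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\emax}{\eta_{\max}}

\title{A short proof of convergence for distributed SGD\\ with biased compression and error feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback allows distributed \texttt{SGD} to converge when the workers send biased compressed messages. The main theorem on this method in Horv\'ath's dissertation gives three convergence rates for smooth, strongly convex losses on heterogeneous data. Known proofs of such rates establish a perturbed descent lemma and a recursion for the compression errors, and then couple the two. We replace these steps by one expansion of a quadratic form. It shows, without convexity, smoothness or a bound on the stepsize, that error feedback obeys the one-step inequality of plain \texttt{SGD} with a modified second moment. The usual \texttt{SGD} argument then gives all three rates, with the original stepsize bound and weights and with explicit constants.
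\end{abstract}

\section{Introduction}

When a model is trained on data spread over many machines, sending the gradients often costs more than computing them. We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x)\Big],
\end{equation}
where $f_i$ is the loss of worker $i$. Biased compressors such as Top-$k$ shorten the messages, but applying them directly to the gradients can cause divergence \cite{BHRS}. Error feedback \cite{Seide} prevents this. Each worker stores what it failed to send and adds it to its next message.

The convergence rates of this method are given by Theorem~4.7.5 of Horv\'ath's dissertation \cite{Horvath}, the result titled ``Main'' there. It comes from the work of Beznosikov, Horv\'ath, Richt\'arik and Safaryan \cite{BHRS}. We restate it as Theorem~\ref{thm:main} and prove it from first principles in Section~\ref{sec:proof}.

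\section{Contributions}

\subsection{Reduction to the analysis of plain \texttt{SGD}}
An \texttt{SGD} step $x^+=x-\eta g$ with $\E g=\nabla f(x)$ satisfies
\[
\E\|x^+-x^\star\|^2=\|x-x^\star\|^2-2\eta\langle\nabla f(x),x-x^\star\rangle+\eta^2\,\E\|g\|^2 .
\]
Lemma~\ref{lem:step} gives an inequality of the same form for error feedback. The squared distance becomes a fixed quadratic form, and $\E\|g\|^2$ becomes a second moment that involves only the current gradients. We therefore never have to estimate how large the compression errors are.

\subsection{The theorem at full strength}
We recover the three rates of \cite{Horvath} with the same dependence on every parameter. They come from a single recursion, which holds for every sequence of stepsizes below the original bound, monotone or not. Strong convexity is needed only for $f$, and convexity suffices for the $f_i$.

\subsection{Linear speedup}
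Changing one parameter in the same proof gives a bound whose leading noise term decreases like $1/n$, as in \cite{Stich20,Gorbunov} (Corollary~\ref{cor:speedup}). So the argument does not owe its brevity to a weaker conclusion.

\section{Related work}

\subsection{Unrolling the errors}
The proof in \cite{Horvath,BHRS} follows Stich and Karimireddy \cite{SK}. A descent lemma for a virtual iterate leaves a positive term proportional to the squared error. A second recursion bounds the errors. It is unrolled and summed against the averaging weights, which requires both the stepsizes and the weights to vary slowly. The unified analysis of Gorbunov et al.\ \cite{Gorbunov} also passes through a weighted sum of errors.

\subsection{Lyapunov functions}
The simplest earlier argument we know, and the closest to ours, is due to Stich \cite{Stich20}. It avoids the unrolling by combining the descent lemma of \cite{SK} and the error recursion in a Lyapunov function. It is stated for a constant stepsize, uniformly bounded noise and a global bound on gradient dissimilarity. Berg Thomsen, Taylor and Dieuleveut \cite{BTD25,BTD26} find optimal Lyapunov functions for error feedback with exact gradients, for one worker or for workers with a common minimizer. Table~\ref{tab:compare} compares our proof with those of \cite{Horvath,Stich20}.

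\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \cite{Horvath,BHRS} & \cite{Stich20} & This paper\\
\midrule
Uses a perturbed descent lemma & yes & yes & no\\
Uses a separate recursion for the errors & yes & yes & no\\
Uses double sums and slowly varying sequences & yes & no & no\\
\midrule
Covers decreasing stepsizes & yes & no & yes\\
Covers noise that grows with the gradient & yes & no & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients and scope of the proofs, as published.}
\label{tab:compare}
\end{table}

\subsection{Ideas we borrow}
The virtual iterate comes from \cite{Mania,SCJ}, and the separate treatment of gradient and noise from \cite{SK}. Adding the squared errors to the squared distance of the virtual iterate is the idea of \cite{Stich20}; see also \cite{BTD25}. Telescoping with linear weights and tuning the stepsize are standard \cite{LSB,Stich19}. Our contribution is to expand the two parts of the Lyapunov function together, with a weight independent of the stepsize, before using any property of $f$.

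\section{Distributed setting}

\subsection{Error feedback}
The method starts from $x^0\in\R^d$ and $e_1^0=\dots=e_n^0=0$. In round $k$, worker $i$ computes a stochastic gradient $g_i^k=\nabla f_i(x^k)+\xi_i^k$, and the updates are
\begin{equation}\label{eq:method}
\tilde g_i^k=\cC_i^k(e_i^k+\eta^kg_i^k),\qquad
e_i^{k+1}=e_i^k+\eta^kg_i^k-\tilde g_i^k,\qquad
x^{k+1}=x^k-\frac1n\sum_{i=1}^n\tilde g_i^k .
\end{equation}
The stepsizes $\eta^k$ are deterministic. Given weights $w^k>0$, the output is
\[
\hat x^K\eqdef\frac1{W^K}\sum_{k=0}^Kw^kx^k,\qquad W^K\eqdef\sum_{k=0}^Kw^k .
\]

\subsection{Complexity theory}

\begin{assumption}[Losses]\label{as:f}
Each $f_i$ is convex with $L$-Lipschitz gradient, where $L>0$. The function $f$ is $\mu$-strongly convex, where $0\le\mu\le L$, and attains its minimum $f^\star$ at $x^\star$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
There are $B,C\ge0$ such that, conditionally on the rounds before $k$, the vectors $\xi_1^k,\dots,\xi_n^k$ are independent, have mean zero, and satisfy $\E\|\xi_i^k\|^2\le B\|\nabla f_i(x^k)\|^2+C$.
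\end{assumption}

\begin{assumption}[Compression]\label{as:comp}
There is $\delta\ge1$ such that, conditionally on the earlier rounds and the current stochastic gradients, $\E\|\cC_i^k(y)-y\|^2\le(1-1/\delta)\|y\|^2$ for all $y\in\R^d$.
\end{assumption}

These hold in the setting of \cite{Horvath}, where the independence of the workers' noise is invoked within the proof. Put
\[
\tau\eqdef2\delta+B,\qquad \emax\eqdef\frac1{14\tau L},\qquad R\eqdef\|x^0-x^\star\|,\qquad D\eqdef\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2,
\]
and $\sigma^2\eqdef C(1+1/n)+D(2B/n+3\delta)$. The five constants of \cite{Horvath} are then
\[
A_1=\frac{\tau^2L^2R^2}{\mu},\qquad A_2=\frac{\sigma^2}{\mu},\qquad A_3=\tau LR^2,\qquad A_4=\frac{28\tau L}{\mu},\qquad A_5=\sigma R .
\]

\begin{theorem}[Main]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:comp} hold, let $K\ge1$, and write $\Delta^K\eqdef\E f(\hat x^K)-f^\star$. In (i) and (ii), assume $\mu>0$.
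\begin{itemize}
\item[(i)] \textbf{Decreasing stepsizes, linear weights.} If $\eta^k=\frac4{\mu(\kappa+k)}$ and $w^k=\kappa+k$, where $\kappa=56\tau L/\mu$, then
\[
\Delta^K\le\frac{1568A_1}{K^2}+\frac{8A_2}{K}.
\]
\item[(ii)] \textbf{Constant stepsize, exponential weights.} If $\eta^k=\eta\in(0,\emax]$ and $w^k=(1-\mu\eta/2)^{-(k+1)}$, then $\Delta^K\le\frac{R^2}{\eta}\exp(-\mu\eta K/2)+\eta\sigma^2$. The choice $\eta=\min\{\emax,\frac{2\ell}{\mu K}\}$, where $\ell=\log(3+\mu^2R^2K^2/\sigma^2)$, gives
\[
\Delta^K\le14A_3\exp\Big(-\frac K{A_4}\Big)+\frac{3\ell A_2}{K}.
\]
\item[(iii)] \textbf{Constant stepsize, equal weights.} If $\eta^k=\eta\in(0,\emax]$ and $w^k=1$, then $\Delta^K\le\frac{R^2}{\eta K}+\eta\sigma^2$. The choice $\eta=\min\{\emax,\frac{R}{\sigma\sqrt K}\}$ gives
\[
\Delta^K\le\frac{14A_3}{K}+\frac{2A_5}{\sqrt K}.
\]
\end{itemize}
If $\sigma=0$, the choices in (ii) and (iii) mean $\eta=\emax$, and the terms with $A_2$ and $A_5$ are absent.
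\end{theorem}

The three displayed bounds are the $\cO$ and $\tilde\cO$ rates of \cite{Horvath}. For (ii) and (iii), the statement there lists only the condition $\eta\le\emax$, and its proof appeals to lemmas that choose $\eta$. Such a choice is necessary, because for fixed $K$ the output tends to $x^0$ as $\eta\to0$. We have therefore given both the bound for every $\eta$ and the tuned rate.

The following refinement comes from the same proof; see Appendix~\ref{app:speedup}.

\begin{corollary}[Linear speedup]\label{cor:speedup}
In the bounds of (ii) and (iii) for general $\eta$, the term $\eta\sigma^2$ may be replaced by
\[
\eta\,\frac{C+2BD}{n}+12\,\delta L\eta^2\big(C+3(2\delta+B)D\big).
\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:main} (main)}\label{sec:proof}

For tuples $u=(u_1,\dots,u_n)$ and $v=(v_1,\dots,v_n)$ of random vectors, let
\[
[u,v]\eqdef\frac1n\sum_{i=1}^n\E\langle u_i,v_i\rangle,\qquad |u|^2\eqdef[u,u],\qquad \bar u\eqdef\frac1n\sum_{i=1}^nu_i .
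\]
A single vector is identified with a constant tuple. Then $u\mapsto\bar u$ is an orthogonal projection, so $[\bar u,v]=[\bar u,\bar v]$ and $|\bar u|\le|u|$. All second moments below are finite, by induction on $k$. Set
\[
r^k\eqdef x^k-x^\star,\qquad h_i^k\eqdef\nabla f_i(x^k),\qquad s^k\eqdef\E f(x^k)-f^\star,\qquad c\eqdef\frac\delta\tau\le\frac12,
\]
and define
\[
\Phi^k\eqdef|r^k-\bar e^k|^2+\frac{\delta+1}{\tau}\,|e^k|^2 .
\]
Within one round we omit the index $k$ and write $+$ for $k+1$.

\begin{lemma}[One step]\label{lem:step}
For any stepsize $\eta$,
\[
\Phi^+\le\Phi-2\eta[\bar h,r]-\frac{|e|^2}{2\tau}+\eta^2M,
\qquad\text{where}\quad M\eqdef|\bar g|^2+c|g|^2+2\tau|\bar h+ch|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:method}, $r^+-\bar e^+=r-\bar e-\eta\bar g$. Since $(\delta+1)(1-1/\delta)\le\delta$, Assumption~\ref{as:comp} gives $(\delta+1)|e^+|^2\le\delta|e+\eta g|^2$. The noise $g-h$ has mean zero given $r$ and $e$, so
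\begin{align*}
\Phi^+&\le|r-\bar e-\eta\bar g|^2+c\,|e+\eta g|^2\\
&=\Phi-\frac{|e|^2}{\tau}-2\eta[\bar h,r]+2\eta[\bar h+ch,e]+\eta^2\big(|\bar g|^2+c|g|^2\big).
\end{align*}
Finally, $2\eta[\bar h+ch,e]\le\frac1{2\tau}|e|^2+2\tau\eta^2|\bar h+ch|^2$.
\end{proof}

The compressors play no further role. As for plain \texttt{SGD}, it remains to bound the second moment, apply strong convexity and telescope.

\begin{lemma}[Second moment]\label{lem:moment}
$M\le12\tau Ls+\sigma^2$.
\end{lemma}

\begin{proof}
If $\phi$ has $L$-Lipschitz gradient and is minimized at $x^\star$, then
\[
\phi(x^\star)\le\phi\big(x-\tfrac1L\nabla\phi(x)\big)\le\phi(x)-\tfrac1{2L}\|\nabla\phi(x)\|^2 .
\]
Apply this to $f$ and to the convex functions $f_i-\langle\nabla f_i(x^\star),\cdot\rangle$, whose average is $f$. With $h_i^\star=\nabla f_i(x^\star)$, we get
\begin{equation}\label{eq:smooth}
|\bar h|^2\le2Ls,\qquad |h|^2\le2|h-h^\star|^2+2|h^\star|^2\le4Ls+2D .
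\end{equation}
Assumption~\ref{as:noise} gives $|\bar g|^2=|\bar h|^2+|\xi|^2/n$, $|g|^2=|h|^2+|\xi|^2$ and $|\xi|^2\le B|h|^2+C$. Also $|\bar h+ch|^2=(1+2c)|\bar h|^2+c^2|h|^2$. Since $c\tau=\delta$, these add up to
\begin{equation}\label{eq:M}
M\le(1+2\tau+4\delta)|\bar h|^2+\Big(c(1+2\delta+B)+\frac Bn\Big)|h|^2+\Big(c+\frac1n\Big)C .
\end{equation}
Here $c(1+2\delta+B)\le c+\delta\le\frac32\delta$. Inserting \eqref{eq:smooth} gives
\[
M\le(4\tau+2+14\delta+4B)Ls+\sigma^2\le12\tau Ls+\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In all three cases $\eta^k\le\emax\le\frac1{12\tau L}$, so Lemma~\ref{lem:moment} gives $\eta^2M\le\eta s+\eta^2\sigma^2$. Strong convexity gives $2[\bar h,r]\ge2s+\mu|r|^2$. Since $1/\tau\ge3\mu\eta$ and $\Phi\le2|r|^2+3|e|^2$,
\[
2\eta[\bar h,r]+\frac{|e|^2}{2\tau}\ \ge\ 2\eta s+\frac{\mu\eta}2\big(2|r|^2+3|e|^2\big)\ \ge\ 2\eta s+\frac{\mu\eta}2\,\Phi .
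\]
Hence Lemma~\ref{lem:step} becomes
\begin{equation}\label{eq:rec}
\boxed{\ \Phi^{k+1}\le\Big(1-\frac{\mu\eta^k}2\Big)\Phi^k-\eta^ks^k+(\eta^k)^2\sigma^2 .\ }
\end{equation}

Let $a_k=w^k/\eta^k$. For $k\ge1$ we have $(1-\mu\eta^k/2)\,a_k\le a_{k-1}$. This is immediate in (ii) and (iii), and in (i) it reads $(\kappa+k-2)(\kappa+k)\le(\kappa+k-1)^2$. Multiply \eqref{eq:rec} by $a_k$ and sum over $k$. As $\Phi^0=R^2$, $\Phi^k\ge0$ and $f$ is convex,
\begin{equation}\label{eq:sum}
\Delta^K\le\frac1{W^K}\sum_{k=0}^Kw^ks^k\le\frac1{W^K}\Big(a_0R^2+\sigma^2\sum_{k=0}^Kw^k\eta^k\Big).
\end{equation}

(i) Substitute $a_0=\mu\kappa^2/4$, $w^k\eta^k=4/\mu$ and $W^K\ge(K+1)^2/2$ into \eqref{eq:sum}.

(ii) Substituting $W^K\ge w^K\ge w^0\exp(\mu\eta K/2)$ gives the bound for general $\eta$. For the tuned $\eta$, its second term is at most $2\ell A_2/K$. Its first term equals $14A_3\exp(-K/A_4)$ if $\eta=\emax$. Otherwise it equals $\frac{\mu KR^2}{2\ell}\exp(-\ell)$, which is at most $A_2/K\le\ell A_2/K$.

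(iii) Substituting $W^K=K+1$ gives the bound for general $\eta$. For the tuned $\eta$, use $1/\eta\le14\tau L+\sigma\sqrt K/R$ and $\eta\sigma^2\le A_5/\sqrt K$. In the degenerate case $R=0$, either $\sigma=0$ and the general bound is zero, or $\eta=0$ and the iterates stay at $x^\star$.
\end{proof}

\section{Concluding remarks}

Each compression step frees the amount $|e|^2/\tau$ in the quadratic form $\Phi$. Half of it absorbs the single inner product between errors and gradients. The other half carries strong convexity over from $|r|^2$ to $\Phi$. Neither step links different rounds, which is why \eqref{eq:rec} puts no condition on how the stepsizes vary. The rates themselves are those of \cite{Horvath,BHRS}, and we have not tried to optimize the numerical constants.

\appendix

\section{Proof of Corollary~\ref{cor:speedup}}\label{app:speedup}

The derivation of \eqref{eq:rec} used only the inequalities $\tau\ge2\delta+B$ and $\eta\le1/(12\tau L)$. For a constant stepsize $\eta\le\emax$ we may therefore run it with $\tau$ replaced by $1/(12L\eta)$, so that $c=12\delta L\eta$. When \eqref{eq:smooth} is inserted into \eqref{eq:M}, the terms that do not contain $s$ sum to
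\[
\frac{C+2BD}{n}+c\big(C+2(1+2\delta+B)D\big)\ \le\ \frac{C+2BD}{n}+12\,\delta L\eta\big(C+3(2\delta+B)D\big).
\]
The right-hand side can thus replace $\sigma^2$ in Lemma~\ref{lem:moment}, in \eqref{eq:rec} and in \eqref{eq:sum}. \qed

\end{document}
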